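# HISTOGRAMS OF LINEAR PROCESSES WITH DISCRETE INNOVATIONS

Claude

*Autonomous unpublished manuscript*

## Summary

Consider a linear process $X_t=\sum_{r\ge0}g_rZ_{t-r}$ whose innovation law has at least two atoms and a finite moment of order $\varepsilon\in(0,2]$. Suppose that, for every $p\ge0$, the $p$th difference of $g_r$ is of exact order $r^{-\alpha-p}$, where $\alpha>2/\varepsilon$. Form the histogram of $X_1,\dots,X_n$ with $k$ equal cells on a compact interval where the marginal density is positive. If $k\to\infty$ and $k\le n^{1-\delta}$ for some $\delta>0$, the law of the entire histogram is shown to be mutually contiguous with its law under independent sampling, and the limit of the likelihood ratio is found. Every statistic computed from the histogram therefore has the same order in probability in the two cases. The exponent $1$ is sharp: for discrete innovations of finite entropy, the two laws are asymptotically singular once $k$ exceeds a constant multiple of $n$.

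*Key words:* Density estimation, linear processes, contiguity, local limit theorem, discrete innovations.

## 1. Introduction

Let $X_1,\dots,X_n$ be observations from the process

$$X_t=\sum_{r=0}^\infty g_rZ_{t-r},\tag{1.1}$$

where the $Z_t$ are independent and identically distributed (i.i.d.), and let $f$ be the density of $X_t$. With discriminant analysis in mind, Chanda [4] asked whether estimates of $f$ behave as they do for i.i.d. observations. He proved pointwise asymptotic normality and strong consistency of kernel estimates when $Z_t$ has a smooth density. Wu and Mielniczuk [13] obtained asymptotic normality for summable coefficients, again with smooth innovations. Without such smoothness there are pointwise central limit theorems (Bardet et al. [2]) and risk bounds (Dedecker and Merlevède [5]).

These results treat one statistic at a time. Comparisons of whole samples are also known. Neumann [8] paired a mixing sample with an i.i.d. sample so that most points coincide. De Bernardini, Gallesco and Popov [3] bounded the total variation distance between the occupation measures of a Markov chain and of an i.i.d. sequence. Both works use conditional densities given the past. Han and Niles-Weed [6] proved contiguity for randomly permuted independent observations with unequal laws.

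Here we answer Chanda's question for all functions of the histogram at once, in a setting where the innovations may be coin tosses. Then $X_t$ takes only two values given the earlier innovations, and the unrounded order statistics can be distinguished from i.i.d. ones with error tending to zero. Nevertheless, for short-memory coefficients of power type, the histogram on a compact interval is contiguous to the i.i.d. histogram for up to $n^{1-\delta}$ cells. This is proved in Section 2. Section 3 treats kernel estimates and classification rules, and Section 4 shows that the exponent cannot be improved. We do not settle the range between $n^{1-\delta}$ and a constant multiple of $n$, and our conditions exclude exponentially decaying coefficients.

The main difficulty is that one innovation moves very many later observations across cell boundaries. We therefore reverse only strings of innovations that follow Prouhet's sign pattern [9], whose effect decays much faster. An entropy argument, in the manner of Kaimanovich and Vershik [7], shows that these reversals smooth the law of the histogram slightly. An expansion of the kind used by Tikhomirov [11] raises this smoothness to the order found under independence. We finish with the generator method of Barbour [1] and the principle that smoothness turns a central limit theorem into a local one (see Röllin and Ross [10]).

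## 2. The histogram and its asymptotic likelihood ratio

Write $\nabla d_r=d_r-d_{r-1}$. A sequence vanishing for $r<0$ is said to have *order* $\beta$ if $|\nabla^pd_r|\asymp r^{-\beta-p}$ as $r\to\infty$, for each $p\ge0$. We assume the following.

**A.** The law of $Z_0$ has at least two atoms.

**B.** $\mathrm E|Z_0|^\varepsilon<\infty$ for some $\varepsilon\in(0,2]$.

**C.** $\{g_r\}$ has order $\alpha$, and $\gamma=\alpha\varepsilon/2-1>0$.

For example, one may take $Z_t=\pm1$ and $g_r=(r+1)^{-\alpha}$ with any $\alpha>1$. Conditions B and C give

$$\mathrm E\Big(\sum_{r\ge m}r^{-\alpha}|Z_{-r}|\Big)^{\varepsilon/2}=O(m^{-\gamma}),\tag{2.1}$$

so (1.1) converges absolutely a.s. Lemma 2.3 will show that $f$ exists and is smooth.

Fix a compact interval $I$ on which $f>0$, and divide it into $k=k_n$ equal cells. Let $e(x)\in\mathbb Z^k$ be the $j$th unit vector if $x$ lies in the $j$th cell, and zero if $x\notin I$. The histogram is $S_n=\sum_{t=1}^ne(X_t)$. Denote its law by $P_n$, and its law for i.i.d. observations with density $f$ by $Q_n$.

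**D.** $k\to\infty$ and $k\le n^{1-\delta}$ for some $\delta>0$.

Let $\mathcal H$ be $L^2(I)$, with functions extended by zero and with inner product $\langle a,b\rangle=\operatorname{Cov}(a(X_0),b(X_0))$. Its norm is equivalent to the Lebesgue norm $\|\cdot\|_2$, because $P(X_0\notin I)>0$. Put

$$\Gamma(a,b)=\sum_{v\in\mathbb Z}\operatorname{Cov}(a(X_0),b(X_v)),\qquad G_n(a)=n^{-1/2}\sum_{t=1}^n\{a(X_t)-\mathrm Ea(X_t)\}.$$

**THEOREM 2.1.** *Let conditions A–D hold. Then $\mathcal H$ has an orthonormal basis $\{a_j\}$ which diagonalizes $\Gamma$, with eigenvalues satisfying $\inf\lambda_j>0$ and $\sum(\lambda_j-1)^2<\infty$. Let $\xi_j$ be independent standard normal variables and set*

$$\Lambda=\prod_{j\ge1}\lambda_j^{-1/2}\exp\{(1-\lambda_j^{-1})\xi_j^2/2\}.$$

*Under i.i.d. sampling, for every $m$,*

$$\Big(\frac{dP_n}{dQ_n}(S_n),G_n(a_1),\dots,G_n(a_m)\Big)\to(\Lambda,\xi_1,\dots,\xi_m)\quad\text{in law}.\tag{2.2}$$

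*In particular, $\{P_n\}$ and $\{Q_n\}$ are mutually contiguous.*

The proof is divided into lemmas. The letters $c,M$ denote positive constants independent of $n$, and $n$ is taken sufficiently large.

After an affine change, we may suppose that $\pm1$ are atoms of $Z_0$. Let $\tau^{(p)}\in\{-1,1\}^{2^p}$ be the string of coefficients of $\prod_{0\le i<p}(1-z^{2^i})$. This polynomial is $(1-z)^p$ times one with positive coefficients. Hence the convolution $d^{(p)}=\tau^{(p)}*g$ has order $\alpha+p$.

Fix $q\ge3$, to be chosen later, and put $w=2^q$, $d=d^{(q)}$, $\beta=\alpha+q$. For $s\in w\mathbb Z$, call $(Z_s,\dots,Z_{s+w-1})$ *block $s$*. Let $\iota_s$ indicate that this block equals $\sigma_s\tau^{(q)}$ for a sign $\sigma_s$. When $\iota_s=0$, let $\sigma_s$ be an auxiliary fair sign. Let $\mathcal G$ be generated by the $\iota_s$ and the blocks with $\iota_s=0$.

The string $\tau^{(q)}$ has equally many entries of each sign. Thus, given $\mathcal G$, the $\sigma_s$ are independent fair signs, and

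$$X_t=Y_t+\sum_{s\in w\mathbb Z}\iota_s\sigma_sd_{t-s},\tag{2.3}$$

where $Y_t$ is $\mathcal G$-measurable.

**LEMMA 2.2.** *Fix $j\ge1$ and $\eta>0$. For distinct integers $t_1,\dots,t_j$ and $u\in\mathbb R^j$, write $|u|=\max|u_i|$ and $\psi_s=\sum_iu_id_{t_i-s}$. Let $\mathcal S$ consist of those $s\in w\mathbb Z$ with $0\le t_i-s\le|u|^\eta$ for some $i$. There is an $\eta'>0$ such that, for large $|u|$ and uniformly in the $t_i$,*

$$\sum_{s\in\mathcal S}\sin^2\psi_s\ge|u|^{\eta'}.$$

PROOF. We use Weyl differencing. We may assume that $\eta\le1/(2\beta+2j)$ and $|u_1|=|u|=U$. Put $h_i=t_i-t_1$ and $K=3(j+1)^29^{j^2}$. By the pigeonhole principle, there is a number $v=U^{\eta K^{-l}}$, $1\le l\le j$, such that no $|h_i|$ lies in $(v,v^K]$. Define

$$m_a=\sum_{|h_i|\le v}u_i\binom{h_i}a,\qquad0\le a<j.$$

Consider the polynomial $\prod(1-x/h_i)$, the product being over $0<|h_i|\le v$. Its coefficients in the binomial basis are bounded. Summing its values at the $h_i$ with $|h_i|\le v$ against the $u_i$ gives $\max|m_a|\ge cU$. Also $|m_a|\le U^2$.

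Let $\Psi_0(r)=\sum_iu_id_{r+h_i}$, and let $\Psi_p$ be its $p$th difference with step $w$. Let $\tilde d$ be the same difference of $d$; it has order $\beta+p$. Suppose that $v^{j+1}\le r\le v^{K/(j+1)}$. Indices with $h_i<-v^K$ contribute nothing to $\Psi_p(r)$, and those with $h_i>v^K$ contribute $O(Ur^{-\beta-p-j})$. Newton's formula therefore gives

$$\Psi_p(r)=\sum_{a<j}m_a\nabla^a\tilde d_{r+a}+O(Uv^jr^{-\beta-p-j}).\tag{2.4}$$

The nonzero functions $|m_a|r^{-a}$ have fewer than $j^2$ crossing points. So for some $x=v^{(j+1)9^l}$, $0\le l<j^2$, there is no crossing in $[x^{1/2},x^4]$. On $[x,2x^2]$ one of these functions exceeds each other by a factor of at least $x^{1/2}$, and is at least $cUr^{1-j}$. With $a$ its index, (2.4) yields, for each fixed $p$,

$$|\Psi_p(r)|\asymp|m_a|r^{-\beta-p-a},\qquad x\le r\le2x^2.$$

We have $|m_a|\ge x^{\beta+a}$, and the intervals $[x^{\beta+p+a},x^{2(\beta+p+a)}]$, $p\ge0$, overlap. Hence $r_0^{\beta+p+a}=|m_a|x^{1/4}$ for some $r_0\in[x,x^2]$ and some $p$ bounded independently of $u$ and the $t_i$. Then $|\sin\Psi_p(r)|\asymp x^{-1/4}$ on $[r_0,2r_0]$. Finally,

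$$|\sin\Psi_p(r)|\le2^p\max_{0\le i\le p}|\sin\Psi_0(r-iw)|.$$

Summing squares over $r\equiv t_1\pmod w$ gives the lower bound $cx^{1/2}$, which proves the lemma. ∎

Since the $\iota_s$ are i.i.d. with positive mean, it follows that

$$\mathrm E\prod_{s\in\mathcal S}|\cos\psi_s|^{\iota_s}\le M\exp(-c|u|^{\eta'}).\tag{2.5}$$

This remains true if a bounded number of blocks is omitted. It bounds the characteristic function of any vector of partial sums of (1.1) which retains the blocks used.

Write $\mathcal P_s=\mathrm E(\cdot\mid Z_t,t\le s)-\mathrm E(\cdot\mid Z_t,t<s)$. For a stationary sequence $F_t$ of functions of $Z_t,Z_{t-1},\dots$, orthogonality gives

$$\operatorname{Var}^{1/2}\Big(\sum_{t=1}^nF_t\Big)\le n^{1/2}\sum_{r\ge0}(\mathrm E|\mathcal P_0F_r|^2)^{1/2}.\tag{2.6}$$

Replacing $Z_0$ by an independent copy shows that

$$(\mathrm E|\mathcal P_0e^{iuX_r}|^2)^{1/2}\le M(1+|u|)(1+r)^{-1-\gamma}.\tag{2.7}$$

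**LEMMA 2.3.** *Let $\varphi_A$ be the characteristic function of $(X_t)_{t\in A}$ given $\mathcal G$. For fixed $|A|$ and $m$, every moment of $\int(1+|u|)^m|\varphi_A(u)|\,du$ is bounded uniformly in $A$. In particular, the conditional and unconditional densities are smooth. The form $\Gamma(a,b)-\langle a,b\rangle$ is Hilbert–Schmidt on $\mathcal H$.*

PROOF. By (2.3), $|\varphi_A|=\prod_s|\cos\psi_s|^{\iota_s}\le1$. The first assertion follows from (2.5) and Minkowski's inequality.

Let $h_v$ be the density of $(X_0,X_v)$, $v\ne0$. By (2.7), the Fourier transform of $h_v-f\otimes f$ is at most $M(1+|u|)^2|v|^{-1-\gamma}$ in modulus. Interpolation with (2.5) gives $\|h_v-f\otimes f\|_\infty\le M|v|^{-1-\gamma/2}$. The form thus has a bounded kernel. ∎

Let $f_t$ and $f_{s,t}$ denote densities given $\mathcal G$. Put $K_{s,t}=f_{s,t}-f_s\otimes f_t$ for $s\ne t$, and $K_{t,t}=-f_t\otimes f_t$. Fix a compact interval $I'$ on which $f>0$ and whose interior contains $I$.

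**LEMMA 2.4.** *For intervals $T$ of integers with $|T|\to\infty$,*

$$|T|^{-1}\sum_{t\in T}f_t\to f,\qquad|T|^{-1}\sum_{s,t\in T}K_{s,t}\to K$$

*in mean, uniformly on compact sets, where $K$ is smooth. For $a\in L^2(I')$,*

$$\mathcal V(a):=\int a^2f+\iint K(x,y)a(x)a(y)\,dx\,dy\ge c\|a\|_2^2.\tag{2.8}$$

*Consequently $\Gamma(a,a)\ge c\|a\|_2^2$ on $\mathcal H$.*

PROOF. By (2.3), $|\widehat K_{s,t}(u)|\le M|u||t-s|^{1-\beta}$ for $s\ne t$. Interpolating with (2.5) shows that $\sum_s\mathrm E\|K_{s,t}\|_{C^m}<\infty$ for every $m$. The limits now follow from the mean ergodic theorem for the shift by $w$. For every compactly supported $a\in L^2$,

$$\mathcal V(a)=\lim|T|^{-1}\mathrm E\operatorname{Var}\Big(\sum_{t\in T}a(X_t)\Bigm|\mathcal G\Big)\ge0.$$

In particular $\Gamma(a,a)\ge\mathcal V(a)$.

On $L^2(I')$, the form $\mathcal V$ is a compact perturbation of a coercive form. Its null space $\mathcal N$ is therefore finite dimensional, and it suffices to prove that $\mathcal N=\{0\}$. If $a\in\mathcal N$, nonnegativity gives $af=-\int K(\cdot,y)a(y)\,dy$ a.e. on the whole line. Hence $a$ is smooth on $\mathbb R$, with support in $I'$.

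Put $\partial_ta(x)=a(x+d_t)-a(x-d_t)$, and let $X_t'$ be $X_t$ without the contribution of block $0$. For smooth $a$ supported in $I'$, we claim that

$$\mathcal V(a)=0\quad\Longleftrightarrow\quad F(a):=\sum_{t\ge0}\partial_ta(X_t')=0\ \text{ a.s.}\tag{2.9}$$

Indeed, changing $\sigma_s$ from $-1$ to $1$ changes $\sum_{t\in T}a(X_t)$ by a translate of $\iota_0F(a)$ if $s\in T$, and by zero otherwise. In both cases there is an error $O((1+l)^{1-\beta})$, where $l$ is the distance from $s$ to the ends of $T$. If $F(a)=0$, the Efron–Stein inequality shows that the conditional variances stay bounded. Conversely, if $\mathcal V(a)=0$, apply Bessel's inequality to the translates of a finite product of signs containing $\sigma_0$. It shows that every conditional Walsh coefficient of $\iota_0F(a)$ vanishes. Since $\iota_0$ is independent of $F(a)$, the claim follows.

Now let $a\in\mathcal N$. The identity $F(a)=0$ holds a.s. both with $Z_{-r}=1$ and with $Z_{-r}=-1$. Subtract the two identities, divide by $2g_r$, and let $r\to\infty$. The ratios $g_{r+t}/g_r$ are bounded and tend to one, and $|(\partial_ta)'|\le M|d_t|$. Dominated convergence gives $F(a')=0$. Thus $\mathcal N$ is closed under differentiation. Its elements solve a differential equation with constant coefficients and have compact support, so they vanish. ∎

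We now choose the parameters. Put

$$\rho=\delta/(20\alpha),\qquad R=\lfloor n^\rho\rfloor,\qquad b=n^{-\min(\gamma\rho,\delta/5)},$$

and fix an integer $J$ with $b^J\le n^{-3}$. A number $\kappa>0$, depending only on $\gamma$, is specified in Lemma 2.10. Take $L=\lfloor n^\nu\rfloor$, with $\nu>0$ so small that

$$L^{J+2}\le\min(b^{-1/2},n^{\kappa/2}),\qquad L^{10\lceil13/\rho\rceil}\le R^{\min(\gamma,1)/2}.$$

Finally, choose $q$ so large that $\sum_{r\ge L}|d_r|\le n^{-3J-20}$.

With additional independent standard normal variables $W_t$, define

$$\bar X_t=X_t-\sum_{s\le t-L}\iota_s\sigma_sd_{t-s}+n^{-3}W_t.\tag{2.10}$$

Given $\mathcal G$, sets of these variables at distance at least $L$ are independent. Since $f$ is bounded,

$$P\{e(\bar X_t)\ne e(X_t)\text{ for some }1\le t\le n\}\le Mkn^{-2}\to0.\tag{2.11}$$

Bars will also mark conditional densities and characteristic functions of the $\bar X_t$.

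Divide $\{1,\dots,n\}$ into $2J(J+1)+1$ intervals of nearly equal length, called *stretches*, separated by gaps of length $L$. There are events $\Omega_n\in\mathcal G$, with $P(\Omega_n)\to1$, on which the following hold for every stretch $T$, every $A\subset\{1,\dots,n\}$ with $|A|\le J+1$, and every $a\in L^2(I')$:

$$\int(1+|u|)|\bar\varphi_A(u)|\,du\le L^{1/(J+1)},\tag{2.12}$$

$$cn\|a\|_2^2\le\operatorname{Var}\Big(\sum_{t\in T}a(\bar X_t)\Bigm|\mathcal G\Big)\le Mn\|a\|_2^2,\tag{2.13}$$

$$\Big\|\sum_{t\in T}(\bar f_t-f)\Big\|_{C^1}\le Ln^{1/2}.\tag{2.14}$$

To verify this, note from (2.10) that

$$\int(1+|u|)|\bar\varphi_A-\varphi_A|\le Mn^{-3}\Big\{1+\int(1+|u|)^2|\varphi_A|\Big\}.$$

Then (2.12) follows from Lemma 2.3 and a union bound, and (2.13) from Lemma 2.4. By (2.5)–(2.7), the Fourier transform of $\sum_T(f_t-f)$ has expected modulus at most $M\min\{(1+|u|)n^{1/2},\,n\exp(-c|u|^{\eta'})\}$. This gives (2.14).

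The next lemma excludes approximate arithmetic constraints on the histogram. For $s\in w\mathbb Z$ and $0\le t<L$, let $U_t$ be $\bar X_{s+t}$ without the contribution of block $s$. The effect of reversing $\sigma_s$ is

$$V_s=\iota_s\sum_{0\le t<L}\{e(U_t+d_t)-e(U_t-d_t)\}.$$

Put $\mathcal F_s=\sigma(Z_t,W_t:t<s-R^3)$ and $\phi_\theta(x)=\exp\{i\theta\cdot e(x)\}$.

**LEMMA 2.5.** *There is an event $E_s\in\mathcal F_s$, with $P(E_s^c)\le MR^{-2\gamma}$, on which, for all $\theta\in\mathbb R^k$,*

$$\|\phi_\theta-1\|_2^2\le R^{5\alpha}\big\{\mathrm E(|e^{i\theta\cdot V_s}-1|^2\mid\mathcal F_s)+n^{-2}\big\}.$$

PROOF. Take $s=0$, and denote the conditional expectation on the right by $\mathcal E$. We may restore to $U_t$ the terms removed in (2.10). Because of the $W_t$, this changes the law of $(U_t)$ given all the innovations by $O(n^{-10})$ in total variation, and its one- and two-dimensional densities by $O(n^{-10})$ uniformly.

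Let $E_0$ be the event that the innovations before time $-R^3$ contribute at most $L^{-3}$ in modulus to each $U_t$. The probability bound follows from (2.1). On $E_0$, let $\mathrm E^*$ denote expectation given $\mathcal F_0$ and given that a bounded number of innovations, with indices in $[-R^3,-R/2]$, take prescribed values $\pm1$.

Let $U_t^\circ$ be the part of $U_t$ not fixed by this conditioning. Its one- and two-dimensional densities are uniformly bounded and Lipschitz. For this, use (2.5) with $\eta=\rho/4$ when $|u|\le n^4$, and the Gaussian factor otherwise. Under $\mathrm E^*$, the differences $U_t-U_t^\circ$ are constants of size $O(L^{-3})$. Unconditionally they are independent of $U^\circ$, and $\mathrm E\min(1,|U_t-U_t^\circ|)=O(L^{-3})$ by (2.1). Hence the conditioning changes the one- and two-dimensional densities of $(U_t)$ by $O(L^{-3})$.

Let $a$ be a complex step function supported in $I'$, bounded by $2$, with at most $2k+2$ jumps. Apply the Efron–Stein inequality to (2.13) and take expectations. The signs near the ends of $T$ contribute $O(L^3\|a\|_2^2)$, and each $W_t$ contributes $O(kn^{-3})$. Each remaining sign contributes at most $\mathrm E|\sum_{t<L}\partial_ta(U_t)|^2$. By the comparison of densities, passing to $\mathrm E^*$ changes this last quantity by $O(L^{-1}\|a\|_2^2)$. Therefore

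$$\mathrm E^*\Big|\sum_{t<L}\partial_ta(U_t)\Big|^2\ge c\|a\|_2^2-Mn^{-2}.\tag{2.15}$$

Write $\phi=\phi_\theta$ and

$$\omega(y)=\sup_{|h|\le y}\|\phi(\cdot+h)-\phi\|_2,\qquad\Theta(U)=\prod_{t<L}\phi(U_t+d_t)\overline{\phi(U_t-d_t)}.$$

Note that $\omega(y)\le M\min\{1,(ky)^{1/2}\}$.

Let $n^{-6}\le y\le R^{-2\alpha}$. Since $d^{(p)}$ has order $\alpha+p$, there are a bounded $p$ and an $r\in[R,R^{5/2}]$ such that $2|d^{(p)}_{r+t}|=y\{1+O(L/R)\}$ for $0\le t<L$. Prescribe the innovations starting at $-r$ to be $\tau^{(p)}$ or $-\tau^{(p)}$. Both events have probability bounded below, so under each $\mathrm E^*|\Theta(U)-1|^2\le M(\mathcal E+n^{-2})$. Passing from one of them to the other adds $y\{1+O(L/R)\}$ to every $U_t$. Under the first of these two conditionings, it follows that

$$\{\mathrm E^*|\Theta(U+y)\overline{\Theta(U)}-1|^2\}^{1/2}\le M\{\mathcal E^{1/2}+n^{-1}+L\omega(yR^{-1/2})\}.\tag{2.16}$$

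Set $a=\phi(\cdot+y)\bar\phi-1$ and $B_t(x)=\partial_ta(x)\,\overline{1+a(x-d_t)}$. The product in (2.16) is $\prod_t\{1+B_t(U_t)\}$, and its factors have modulus one. It therefore differs from $1+\sum_tB_t(U_t)$ by at most $\sum_{t'<t}|B_{t'}(U_{t'})B_t(U_t)|$, whose root mean square is $O(L^2\|a\|_2^2)$. Moreover, $|B_t|=|\partial_ta|$ and $\int|B_t-\partial_ta|\le2\|a\|_2^2$. Since the two-dimensional densities are bounded,

$$\mathrm E^*\Big|\sum_tB_t(U_t)\Big|^2=\mathrm E^*\Big|\sum_t\partial_ta(U_t)\Big|^2+O(L^2\|a\|_2^3).$$

By (2.15), $\|a\|_2$ is thus bounded by a multiple of the right side of (2.16) whenever $\|a\|_2\le L^{-3}$. For $y<n^{-6}$ this bound is trivial.

Now $\|a\|_2=\|\phi(\cdot+y)-\phi\|_2$ is continuous in $y$, so the same bound holds for $\min\{\omega(y),L^{-3}\}$. As $\omega\le M$, we obtain

$$\omega(y)\le L^5\{\mathcal E^{1/2}+n^{-1}+\omega(yR^{-1/2})\},\qquad y\le R^{-2\alpha}.$$

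Iterate this $\lceil13/\rho\rceil$ times, starting at $y=R^{-2\alpha}$. The last value of $\omega$ is $O(n^{-2})$, so $\omega(R^{-2\alpha})\le MR^{1/4}(\mathcal E^{1/2}+n^{-1})$. Since $\phi=1$ outside $I$, translation by $|I|$ gives $\|\phi-1\|_2\le MR^{2\alpha}\omega(R^{-2\alpha})$. The lemma follows. ∎

We work next in the convolution algebra $\ell^1(\mathbb Z^k)$, with norm $\|\cdot\|$. Let $[v]$ be the unit mass at $v$, so that $[0]=1$, and put

$$\zeta(x)=[e(x)]-1,\qquad z(a)=\int_Ia(x)\zeta(x)\,dx.$$

Let $\mu_T$ be the law of $\sum_{t\in T}e(\bar X_t)$ given $\mathcal G$, and let $\mu$ be the product of the $\mu_T$ over all stretches.

**LEMMA 2.6.** *The events $\Omega_n$ can be chosen so that on them, for every stretch $T$,*

$$\int_I\|\mu_T\zeta(x)\|\,dx\le b.\tag{2.17}$$

*Moreover, $\|P_n-\mathrm E\mu\|\to0$.*

PROOF. Choose $s_1<\dots<s_N$ in $w\mathbb Z$, spaced $2wR^3$ apart in the middle half of $T$, with $N\asymp n/R^3$. Given everything except the signs $\sigma_{s_i}$, the histogram of $T$ has as its law a translate of $p_N$, where

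$$p_i=\prod_{j\le i}\frac{1+[V_{s_j}]}2.$$

Write $H$ for Shannon entropy. Relative entropy dominates squared Hellinger distance, so

$$H(p_i)-H(p_{i-1})\ge\tfrac14\big\|\sqrt{p_{i-1}}\,([V_{s_i}]-1)\big\|_{\ell^2}^2,$$

where the square root is taken pointwise. These increments sum to $H(p_N)\le k\log(2n+1)$.

Put $h_i=\int_I\|\sqrt{p_i}\,\zeta(x)\|_{\ell^2}^2\,dx$. This sequence is nonincreasing, because convolution decreases Hellinger distance. Since $p_{i-1}$ is $\mathcal F_{s_i}$-measurable, we may integrate the inequality of Lemma 2.5 against the squared modulus of the Fourier transform of $\sqrt{p_{i-1}}$. Plancherel's identity gives

$$\mathrm E\Big(h_N\sum_i1_{E_{s_i}}\Big)\le MR^{5\alpha}k\log n.$$

At least half of the $E_{s_i}$ occur, except with probability $O(R^{-2\gamma})$. Hence

$$\mathrm E\int_I\|p_N\zeta(x)\|\,dx\le M\{R^{-2\gamma}+(R^{5\alpha+3}k\log n/n)^{1/2}\}=o(b).$$

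Since $\mu_T$ is a mixture of translates of $p_N$, (2.17) holds with probability tending to one. The same is true of the bound $\mathrm E(\int\|p_N\zeta\|\mid\mathcal G)\le b$, which we include in $\Omega_n$.

Given $\mathcal G$, the $O(L)$ observations in the gaps are independent of $p_N$ and of the selected signs. On $\Omega_n$ their densities are at most $L$. Deleting them therefore changes the conditional law of the histogram by at most $ML^2b\to0$. With (2.11), this proves the second assertion. ∎

In the next three lemmas we condition on $\mathcal G$ and work on $\Omega_n$. Write $\zeta_s=\zeta(\bar X_s)$ and $\Pi_A=\prod_{s\in A}(1+\zeta_s)$.

**LEMMA 2.7.** *Let $t$ lie in a stretch $T$, and let $\Xi$ be an integrable function of $\bar X_t$ with values in $\ell^1(\mathbb Z^k)$. Then*

$$\begin{aligned}\mathrm E(\Xi\,\Pi_{T\setminus\{t\}})={}&\mu_T\Big\{\mathrm E\Xi+\sum_{j=1}^{J-1}\sum\pm\mathrm E\big(\Xi\,\zeta(X^1)\cdots\zeta(X^j)\big)\Big\}\\&+\sum\pm\mathrm E\big(\Xi\,\zeta(X^1)\cdots\zeta(X^J)[V]\big).\end{aligned}\tag{2.18}$$

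*There are $O(L^j)$ terms with $j$ factors $\zeta$, and $V$ denotes a random lattice point. In each term, the characteristic function $\varphi$ of $(\bar X_t,X^1,\dots,X^j)$, or of any subvector, satisfies $\int(1+|u|)|\varphi|\le L$. If $\mathrm E\Xi=0$, the terms with $j=1$ sum to $\sum_{s\in T\setminus\{t\}}\mathrm E(\Xi\zeta_s)$.*

PROOF. More generally, let $\Xi$ depend on the observations indexed by $A$, and let $B\subset T\setminus A$. Remove from $B$, one at a time, its elements $s_1,\dots,s_l$ at distance less than $L$ from $A$. If $B_i$ is what remains after $i$ removals, then

$$\mathrm E(\Xi\Pi_B)=(\mathrm E\Xi)(\mathrm E\Pi_{B_l})+\sum_i\mathrm E(\Xi\zeta_{s_i}\Pi_{B_i}).$$

Removing the elements $s_i'$ of $T\setminus B_l$ from $T$ in the same way gives

$$\mathrm E\Pi_{B_l}=\mu_T-\sum_i\mathrm E(\zeta_{s_i'}\Pi_{T_i}).$$

Thus $\mathrm E(\Xi\Pi_B)$ equals $\mu_T\mathrm E\Xi$ plus terms with one more factor $\zeta$, to which the same identities apply. Each of $J$ iterations creates $O(L)$ terms from each earlier term.

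Represent products of expectations by using independent copies of the process. Each resulting vector consists of at most $J+1$ independent groups, with distinct indices within a group, so (2.12) gives the Fourier bound. The last assertion is read from the first iteration. ∎

**LEMMA 2.8.** *If $\mu'$ is the product of the $\mu_T$ over any $J(J+1)$ distinct stretches, then*

$$\|\mu'z(a)\|\le Mn^{-1/2}\|a\|_2,\qquad a\in L^2(I).\tag{2.19}$$

PROOF. It suffices to consider real $a$. Let $A_i$ be the supremum of $\|\mu'z(a)\|$ over $\|a\|_2\le1$ and over products $\mu'$ of $i$ distinct stretch laws. Then $A_0\le M$.

Fix a stretch $T$, and let $\Sigma$ be the operator on $L^2(I)$ whose quadratic form is the variance in (2.13). Put $a_t=a(\bar X_t)-\mathrm Ea(\bar X_t)$. Apply Lemma 2.7 to $a_t$ and to $a_t\zeta_t$, and sum over $t\in T$. The left side becomes $\mathrm E(\Pi_T\sum a_t)$, whose norm is at most $Mn^{1/2}\|a\|_2$. The terms with exactly one factor $\zeta$ sum to

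$$\mu_T\sum_{s,t\in T}\mathrm E(a_t\zeta_s)=\mu_Tz(\Sigma a).$$

Every other term in the braces of (2.18) has the form

$$\int z(h_y)\,\zeta(y_1)\cdots\zeta(y_j)\,dy,\qquad j\ge1,\quad\|h_y\|_2\le ML^2\|a\|_2,$$

because the joint densities are at most $L$.

Multiply the identity by $i+J$ further stretch laws. Use $i$ of them on $z(h_y)$, and one on $\zeta(y_1)$ through (2.17). Each such term then has norm at most $ML^2bA_i\|a\|_2$. In a remainder term, use one law on each of the $J$ factors $\zeta(X^l)$. This gives the bound $ML^2b^J\|a\|_2$.

There are $O(nL^J)$ terms, and $\|\Sigma^{-1}\|\le M/n$. Consequently

$$A_{i+J+1}\le Mn^{-1/2}+ML^{J+2}(bA_i+b^J)\le Mn^{-1/2}+Mb^{1/2}A_i.$$

After $J$ iterations we obtain (2.19). ∎

We can now reduce the dimension. If $k>n^\kappa$, merge adjacent cells into $D=\lfloor n^\kappa\rfloor$ *groups* whose lengths differ by a factor of at most two. Otherwise let each cell be a group, and put $D=k$. Let $\mathcal K$ be the Markov kernel on histograms which redraws every point independently from $f$ restricted to its group. It depends only on the group counts, and $Q_n\mathcal K=Q_n$.

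**LEMMA 2.9.** *Uniformly on $\Omega_n$, $\|\mu-\mu\mathcal K\|\to0$. Hence $\|P_n-P_n\mathcal K\|\to0$.*

PROOF. Only the case $D=\lfloor n^\kappa\rfloor$ needs proof. Let $\mathcal L$ generate the Markov process in which each point is redrawn within its group at rate one. By time $2\log n$ all points have been redrawn, except with probability at most $1/n$. Thus

$$\|\mu-\mu\mathcal K\|\le2\|\mu\mathcal L\|\log n+2/n.\tag{2.20}$$

For $x\in I$, let $\Xi(x)$ be the $f$-weighted average of $\zeta$ over the group of $x$, minus $\zeta(x)$. Put $\Xi=0$ outside $I$. Then

$$\mu\mathcal L=\sum_T\Big(\prod_{T'\ne T}\mu_{T'}\Big)\sum_{t\in T}\mathrm E\{\Xi(\bar X_t)\Pi_{T\setminus\{t\}}\}.$$

Define $\pi v=f\int_Gv/\int_Gf$ on each group $G$. We have

$$\int v\,\Xi=z(\pi v-v),\qquad\pi f=f,\qquad\|\pi v-v\|_2\le M\|v\|_{C^1(I)}/D.$$

Now apply Lemma 2.7. For a given $T$, the leading terms in braces sum to $z(\pi v-v)$ with $v=\sum_T(\bar f_t-f)$. By (2.14) and (2.19), they contribute $O(L/D)$.

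By Fourier inversion, a term with $1\le j<J$ equals

$$\pm(2\pi)^{-j-1}\int\varphi(u)\,z(\pi v_{u_0}-v_{u_0})\,z(v_{u_1})\cdots z(v_{u_j})\,du,\qquad v_u(x)=e^{-iux}.$$

Apply (2.19) to the first two factors, using disjoint sets of stretches. The term contributes $O(L/(nD))$. By (2.17), each remainder term contributes $O(Lb^J)$. Therefore

$$\|\mu\mathcal L\|\le ML^{J+1}(D^{-1}+nb^J)=O(n^{-\kappa/2}),$$

and (2.20) proves the first assertion. The second follows from Lemma 2.6. ∎

**LEMMA 2.10.** *Let $S_n^\circ$ be the vector of group counts, and let $\Upsilon$ be independent and uniform on $[0,1)^D$. The law of $n^{-1/2}(S_n^\circ+\Upsilon-\mathrm ES_n^\circ)$ is at total variation distance $o(1)$ from the centered normal law with covariance matrix $(\Gamma(1_G,1_{G'}))$. Under i.i.d. sampling, the same holds with $(\langle1_G,1_{G'}\rangle)$.*

PROOF. Take $a=1_G/|G|$ in (2.19). On $\Omega_n$, a unit shift of one group count changes the conditional law of the group counts of the stretches by at most $M(D/n)^{1/2}$. After $\Upsilon$ is added, a shift by $y\in\mathbb R^D$ changes it by at most $M(D/n)^{1/2}\sum|y_i|$.

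By Lemma 2.6, we may thus add independent $N(0,n^{-4\kappa})$ noise to each coordinate of the normalized vector, at a cost $O(D^{3/2}n^{-2\kappa})+o(1)=o(1)$. Adding this noise to the normal law also costs $o(1)$, since its covariance matrix is at least $c/D$ times the identity. It remains to compare expectations of functions whose partial derivatives of orders up to three are $O(n^{6\kappa})$.

Let $H_r=\sum_{i<r}g_iZ_{r-i}$. Esseen's concentration inequality and (2.5), with $\eta=1/(2\alpha)$, give

$$\sup_xP(|H_r-x|\le h)\le M(h+r^{-\alpha}).$$

Replace either one innovation or the whole remote past by an independent copy. Uniformly over intervals $G$, we get

$$\mathrm E|\mathcal P_01_G(X_r)|^2\le M(1+r)^{-2-2\gamma},\qquad\mathrm E|1_G(X_t)-F_t|^2\le Mm^{-\gamma},$$

where $F_t=\mathrm E\{1_G(X_t)\mid Z_{t-m+1},\dots,Z_t\}$. The first bound holds also for $F_r$. The projections of $1_G(X_r)-F_r$ therefore have norm at most $M\min\{m^{-\gamma/2},(1+r)^{-1-\gamma}\}$. By (2.6), replacing $1_G(X_t)$ by $F_t$ changes the normalized sums in root mean square, and the long-run covariances, by $O(m^{-\gamma'})$. Here $\gamma'>0$ depends only on $\gamma$.

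Take $m=\lfloor n^{1/10}\rfloor$. Split the $m$-dependent sum into independent blocks of length $m^2$, discarding gaps of length $m$ and the final incomplete block. The covariances are absolutely summable, uniformly in $m$ and $G$. So the discarded part has normalized variance $O(1/m)$, and the covariance error is $O(1/m)$. In Lindeberg's replacement of the blocks by normal vectors, each third-order moment sum is $O(m^4n^{-1/2})=O(n^{-1/10})$.

The total error, including that from $\Upsilon$, is thus $O(D^3n^{6\kappa-\kappa_0})$, with $\kappa_0\in(0,1/10]$ depending only on $\gamma$. We choose $\kappa=\kappa_0/10$, and the first assertion follows.

Under i.i.d. sampling, one group count given the others is binomial. Its variance is of order $n/D$ except with exponentially small probability, because $P(X_0\notin I)>0$. This gives the same bound for unit shifts, and the rest of the argument is unchanged. ∎

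PROOF OF THEOREM 2.1. The assertions about $\Gamma$ follow from Lemmas 2.3 and 2.4. By Kakutani's theorem, $\Lambda$ is the density of $\bigotimes N(0,\lambda_j)$ with respect to $\bigotimes N(0,1)$. In particular, $\Lambda>0$ a.s. and $\mathrm E\Lambda=1$.

Put $G(a)=\sum\langle a,a_j\rangle\xi_j$. Let $\mathcal H_n$ be spanned by the indicators of the groups, and let $a_{jn}$ be the projection of $a_j$ on $\mathcal H_n$. Since $D\to\infty$, we have $a_{jn}\to a_j$. The likelihood ratio of the two normal laws in Lemma 2.10 is

$$\Lambda_n=\mathrm E(\Lambda\mid G(a),\ a\in\mathcal H_n).$$

Given $\eta>0$, choose a bounded Lipschitz function $h$ with $\mathrm E|\Lambda-h(\xi_1,\dots,\xi_l)|<\eta$. By Jensen's inequality,

$$\limsup_n\mathrm E|\Lambda_n-h(G(a_{1n}),\dots,G(a_{ln}))|\le\eta.$$

Lemma 2.10 transfers this bound to the group counts, since $\Upsilon$ changes the arguments of $h$ by only $O(Dn^{-1/2})$. Applying $\mathcal K$ and Lemma 2.9 transfers it to the histogram. Under i.i.d. sampling, $G_n(a_{jn})-G_n(a_j)\to0$ in mean square. Hence, under i.i.d. sampling,

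$$\limsup_n\mathrm E\Big|\frac{dP_n}{dQ_n}(S_n)-h(G_n(a_1),\dots,G_n(a_l))\Big|\le\eta.\tag{2.21}$$

The ordinary central limit theorem now gives (2.2). Mutual contiguity follows from Le Cam's first lemma ([12], Chapter 6). ∎

## 3. Kernel estimates and classification rules

Theorem 2.1 has the following consequence for arbitrary statistics.

**THEOREM 3.1.** *Let conditions A–D hold, and let $T_n$ be any real function of $S_n$.*

(i) *$T_n$ tends to zero in probability, or is bounded in probability, for the linear process if and only if it does so under i.i.d. sampling.*

(ii) *Suppose that under i.i.d. sampling $(T_n,G_n(a_1),\dots,G_n(a_m))$ converges in law to $(T,\xi_1,\dots,\xi_m)$ for every $m$, with $T$ independent of the $\xi_j$. Then $T_n\to T$ in law for the linear process.*

PROOF. Part (i) is a consequence of contiguity. For (ii), multiply the likelihood ratio by a bounded continuous function of $T_n$, use (2.21), and let $\eta\to0$. ∎

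Products of contiguous sequences are contiguous. Consider, then, a classification rule computed from the histograms of two independent training series, each satisfying A–D. Its conditional error probability for an independent new observation is a function of the two histograms. That error therefore has the same limits and rates of convergence in probability as it has with i.i.d. training samples.

Kernel estimates are covered as well. Let

$$\hat f_n(x)=(nr_n)^{-1}\sum_{t=1}^nK((x-X_t)/r_n),$$

where $K$ is now a Lipschitz kernel with compact support. Let $\tilde f_n$ be the same estimate after each observation in $I$ is moved to the midpoint of its cell.

**THEOREM 3.2.** *Let conditions A–C hold, let $r_n\to0$, and suppose that $nr_n\ge n^\theta$ for some $\theta>0$. Take $k=\lfloor n^{1-\theta/5}\rfloor$, and let $I_0$ be a compact subset of the interior of $I$. Then, both for the linear process and under i.i.d. sampling,*

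$$(nr_n)^{1/2}\sup_{x\in I_0}|\hat f_n(x)-\tilde f_n(x)|=O_P(n^{-3\theta/10}).\tag{3.1}$$

PROOF. Under i.i.d. sampling, Chernoff's bound shows that the largest count in a run of cells of total length $O(r_n)$ is $O_P(nr_n)$. By Theorem 3.1 (i), the same is true for the linear process. Rounding changes each relevant kernel value by $O((kr_n)^{-1})$. The left side of (3.1) is therefore $O_P(n^{\theta/5}(nr_n)^{-1/2})$. ∎

On $I_0$, the estimate $\tilde f_n$ is a function of $S_n$. Theorem 3.1 thus applies to the entire estimated curve, up to an error smaller than its standard deviation by a power of $n$.

For instance, let $x\in I_0$. Under i.i.d. sampling, $(nr_n)^{1/2}\{\hat f_n(x)-\mathrm E\hat f_n(x)\}$ and the $G_n(a_j)$ are jointly asymptotically normal, and their covariances tend to zero. The limit $N(0,f(x)\int K^2)$ found in [4] hence holds under the conditions of Theorem 3.2.

## 4. Asymptotic singularity

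We finally show that the exponent in condition D is best possible.

**THEOREM 4.1.** *Let conditions A–C hold, and let $Z_0$ be discrete with finite entropy $H$. There is a constant $K_0$ such that, if $k\ge K_0n$, there are sets $\mathcal A_n$ with $P_n(\mathcal A_n)\to1$ and $Q_n(\mathcal A_n)\to0$.*

PROOF. Write $X_t=\sum_{r<t}g_rZ_{t-r}+\Delta_t$ for $1\le t\le n$. By the law of large numbers, $(Z_1,\dots,Z_n)$ lies with probability tending to one in a fixed set of at most $e^{(H+1)n}$ strings. By condition C and (2.1), with probability tending to one,

$$|\Delta_t|\le\log n\quad(t\ge1),\qquad|\nabla^2\Delta_t|\le t^{-2}\log n\quad(t\ge3).$$

Record $\Delta_t$ to accuracy $n^{-2}$ at every $t\le n^{0.9}$, and on a grid of spacing about $n^{0.3}$ thereafter. There are $e^{o(n)}$ possible records. Linear interpolation recovers every $\Delta_t$ with error $O(n^{-1.2}\log n)$.

Thus, with probability tending to one, $(X_1,\dots,X_n)$ lies within $|I|/(K_0n)$ in each coordinate of one of at most $e^{(H+2)n}$ fixed vectors. Put $p=P(X_0\in I)$. Let $\mathcal A_n$ consist of the histograms of all such samples which have at least $pn/2$ points in $I$. By the ergodic theorem, $P_n(\mathcal A_n)\to1$.

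Suppose that an i.i.d. sample has its histogram in $\mathcal A_n$. Then at least $pn/2$ of its points lie within $2|I|/(K_0n)$ of the coordinates of one of the fixed vectors. For each vector, this neighborhood has Lebesgue measure at most $4|I|/K_0$. Hence, for sufficiently large $K_0$,

$$Q_n(\mathcal A_n)\le e^{(H+2)n}\,2^n\big(4|I|\,\|f\|_\infty/K_0\big)^{pn/2}\to0.\qquad∎$$
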